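# Minimax Optimal Value Enhancement in Offline Reinforcement Learning via Higher-Order Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value enhancement uses offline data and estimated nuisance functions to improve a given policy. With $n$ transitions and margin exponent $\alpha$, Shi, Qi, Wang and Zhou (2023) reduce an initial regret $\epsilon_0$ to $O_p\{\epsilon_0^{(2\alpha+1)/(\alpha+1)}\}+o_p(n^{-1/2})$, for boundedly many states and under product conditions on three nuisance functions. We determine the optimal rate on general state spaces. Suppose the Q-function, the conditional probability ratio and the behavior policy have uniform errors $\epsilon_Q$, $\epsilon_\omega$ and $\epsilon_b$. An update of order $k$, available whenever trajectories have length at least $k$, attains regret
$$\{(\epsilon_b+\epsilon_\omega^k)(\epsilon_Q+\epsilon_\omega\epsilon_0)\}^{1+\alpha}+(v/n)^{(1+\alpha)/(2+\alpha)}$$
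up to logarithms, where $v$ is the VC index of the policy class. No transition model is needed and no nuisance function is refitted. We also obtain the rate for $L_q$ errors, for every $q\ge2$. Lower bounds show that these rates, including their dependence on the trajectory length, are minimax optimal unless the initial policy or its estimated Q-function is already very accurate.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy in a Markov decision process (MDP) from trajectories recorded beforehand. Mobile health is a typical application. Participants are followed over many decision points, the state is a vector of sensor readings, and treatment is often randomized with known probabilities. A standard algorithm supplies a first policy, and one would like to know how much better the data can make it.

Shi, Qi, Wang and Zhou (2023) call this problem *value enhancement*. They estimate the Q-function, a conditional probability ratio and a conditional visitation probability of the initial policy, at rates $n^{-\kappa_1}$, $n^{-\kappa_2}$ and $n^{-\kappa_3}$, and then take a trust region step. Suppose the initial regret is $O_p(n^{-\kappa_0})$ and $\kappa_i+\kappa_j>1/(2+2\alpha)$ for all distinct $i,j\in\{1,2,3\}$. Their main result, Theorem 2, bounds the new regret by
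$$O_p\{n^{-\kappa_0(2\alpha+1)/(\alpha+1)}\}+o_p(n^{-1/2}).\tag{1}$$

Two questions remain. First, their analysis requires every state to have probability bounded away from zero. What happens on large or continuous state spaces, where slow nuisance rates actually arise? Second, what is the smallest regret that can be extracted from such inputs?

To answer the first question, we construct an update of any fixed order $k$ not exceeding the trajectory length. For uniform nuisance errors and a known or parametric behavior policy, its regret is
$$O_p\Big\{n^{-(1+\alpha)\{\kappa_0+(k+1)\kappa_2\}}+n^{-(1+\alpha)(\kappa_1+k\kappa_2)}+(v\log^4n/n)^{\frac{1+\alpha}{2+\alpha}}\Big\},\tag{2}$$
with constants free of the number of states. This bound also holds under the hypotheses of (1), and already improves both of its terms when $k=1$. On long trajectories, any $\kappa_0>0$ and $\kappa_2>0$ suffice to leave only the last term, even if the Q-function is not estimated at all.

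To answer the second question, we prove matching lower bounds. They show in particular that each additional decision point in a trajectory is worth exactly one factor of the ratio error.

Several earlier results are close to ours. Hu, Kallus and Uehara (2021), building on Audibert and Tsybakov (2007), bound the regret of a greedy policy by the $L_q$ error of an estimated optimal Q-function raised to the power $q(1+\alpha)/(q+\alpha)$. In our bound this power is applied to a product of errors. Shi, Luo, Le, Zhu and Song (2022) and Cao and Zhou (2024) estimate Q-function contrasts with second-order remainders. Bibaut et al. (2026) use debiasing to obtain root-$n$ regret under a product condition. The last term of (2) is the classical rate of Massart and Nédélec (2006) and Kitagawa and Tetenov (2018) for a single decision. We are not aware of an earlier minimax rate that accounts jointly for the initial policy, the nuisance errors and the trajectory length.

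Our construction borrows several ideas. Shi, Wan, Chernozhukov and Song (2021) evaluate a fixed policy by debiasing repeatedly with a conditional ratio, in the spirit of Robins et al. (2008). Their ratio contains an atom that is unbounded on large state spaces. We handle this atom by running the recursion of Jiang and Li (2016) along observed transitions. The resulting expansion is related to the operator splitting of Rakhsha et al. (2022), and its expansion in the policy to Tang, Valko and Munos (2020). The lower bounds adopt the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). They hide information in unstructured state labels, as do Robins and Ritov (1997), Dann et al. (2021) and Foster et al. (2022).

Section 2 sets up the problem and Section 3 describes the method. Section 4 states the upper and lower bounds, Section 5 gives an example, and Section 6 concludes. Proofs are in the appendices.

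## 2 Preliminaries

### 2.1 Value function and the optimal policy

The state space $\mathcal S$ is a standard Borel space, the action space $\mathcal A$ is finite, and $|R_t|\le1$. We observe $N$ independent trajectories $\{(S_t,A_t,R_t,S_{t+1})\}_{0\le t<T}$ and put $n=NT\ge3$.

Fix a discount factor $\gamma\in(0,1)$ and a known reference distribution $\nu$. A stationary policy $\pi$ has value function $V^\pi(s)$ and Q-function $Q^\pi(a,s)$. Let $\pi^*$ be a deterministic optimal policy, with corresponding functions $V^*$ and $Q^*$. The regret of $\pi$ is
$$\mathcal R(\pi)=\int(V^*-V^\pi)\,d\nu\le2/(1-\gamma).$$
We assume the following throughout.

**(A1)** Given the past and $(A_t,S_t)=(a,s)$, the next state has law $P(\cdot|a,s)$ and $R_t$ has mean $r(a,s)$.

**(A2)** Actions are drawn from a stationary policy $b\ge b_0>0$. The process $\{(S_t,A_t,R_t)\}$ is stationary, with state distribution $\mu$ and mixing coefficients $\beta(j)\le C_\beta\rho^j$ for some $\rho<1$.

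**(A3)** Each $P(\cdot|a,s)$ has a density $p(\cdot|a,s)\le B$ with respect to $\mu$, and $B^{-1}\le d\nu/d\mu\le B$.

Bounded transition densities are also used by Xie and Jiang (2021). They impose no smoothness and no limit on the number of states. All three assumptions hold in the setting of Shi et al. (2023).

### 2.2 Additional notation

Let $p_t^\pi(\cdot|a,s)$ be the $\mu$-density of $S_t$ when $(A_0,S_0)=(a,s)$ and later actions follow $\pi$. The conditional probability ratio is
$$\omega^\pi(s';a,s)=\sum_{t\ge1}\gamma^tp_t^\pi(s'|a,s)\le\bar B:=B/(1-\gamma).$$
On a finite state space it is related to the ratio $\widetilde\omega^\pi$ of Shi et al. (2023) by
$$\omega^\pi(s';a,s)=\frac1{1-\gamma}\sum_{a'}b(a'|s')\,\widetilde\omega^\pi(a',s';a,s)-\frac{\mathbb I(s'=s)}{\mu(s)}.\tag{3}$$

We write $\mu(h)=\int h\,d\mu$ and use the operators
$$(\pi f)(s)=\sum_a\pi(a|s)f(a,s),\qquad (Ph)(a,s)=\mu\{p(\cdot|a,s)h\},\qquad (K^\pi h)(a,s)=\mu\{\omega^\pi(\cdot\,;a,s)h\}.$$
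The norm $\|f\|_q$ is the $L_q$ norm of $\max_a|f|$, with each state argument drawn independently from $\mu$.

### 2.3 Trust region policy optimization

Trust region methods (Kakade and Langford, 2002; Schulman et al., 2015) update $\pi$ by maximizing over nearby $\pi'$ the average of $\pi'Q^\pi$ under the discounted visitation distribution of $\pi$. This weighting is why a third nuisance function enters (1). Since $\pi^*$ maximizes $\pi'Q^*$ at every state, we may instead use
$$\eta(\pi',\pi)=\mu(\pi'Q^\pi).$$
The observed states are already draws from $\mu$.

## 3 Higher-Order Value Enhancement

The inputs are a policy class $\Pi$, an initial policy $\pi_{\rm old}$, and estimates $\widehat Q$, $\widehat\omega$, $\widehat b$ of $Q^{\pi_{\rm old}}$, $\omega^{\pi_{\rm old}}$, $b$. These *pilots* are computed from separate trajectories, and we condition on them.

A single doubly robust step has two limitations.

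(I) It optimizes against $Q^{\pi_{\rm old}}$ instead of $Q^*$. Repeating the step appears to require new nuisance estimates.

(II) Its bias is a product of only two errors, however long the trajectories are.

One recursion removes both.

### 3.1 An estimator of order $k$ for $\eta$

Fix $1\le k\le T$ and a policy $\pi$. We compute with polynomials in a formal variable $z$, **discarding all powers above $z^k$**. Take a polynomial $F(a,s)=\sum_{j=0}^kz^jF_j(a,s)$ and a segment $O=(S_0,A_0,R_0,\dots,S_k)$. Set $\Gamma_k(a)=F(a,S_k)$ and, for $t=k-1,\dots,0$,
$$\Gamma_t(a)=F(a,S_t)+z\,\frac{\mathbb I(A_t=a)}{\widehat b(a|S_t)}\Big\{R_t+\gamma\sum_{a'}\pi(a'|S_{t+1})\Gamma_{t+1}(a')-F(a,S_t)\Big\}.\tag{4}$$
Define
$$X(O;F)=\sum_a\{\pi(a|S_0)\Gamma_0(a)-\pi_{\rm old}(a|S_0)F(a,S_0)\}.$$

Let $H=\lceil\log_2n\rceil$, and let $\mathbb P_0,\dots,\mathbb P_H$ denote averages over disjoint folds of segments. Starting from $F^{(0)}=0$, compute
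$$F^{(l+1)}(a,s)=\widehat Q(a,s)+\mathbb P_l\{\widehat\omega(S_0;a,s)\,X(O;F^{(l)})\},\qquad0\le l<H.\tag{5}$$
Let $\psi(a;O)$ be the sum of the $k+1$ coefficients of $\Gamma_0(a)$ when $F=F^{(H)}$. Our estimator is
$$\widehat\eta(\pi',\pi)=\mathbb P_H\sum_a\pi'(a|S_0)\,\psi(a;O).\tag{6}$$

Informally, $z$ interpolates between the MDP implied by the pilots and the true MDP, and (6) estimates a Taylor polynomial of degree $k$ along this path. Each power of $z$ uses one observed transition. For $k=1$ and $\pi=\pi_{\rm old}$, we recover a doubly robust estimator.

### 3.2 The complete algorithm

> **Algorithm 1.** Input: $\Pi$, the pilots, an order $k\le T$ and a number of rounds $1\le J\le H$.
>
> **Step 1.** Let $g\ge1$ be the smallest integer with $C_\beta\rho^g\le n^{-3}$. From each trajectory, extract the segments of $k$ transitions starting at times $0,k+g,2(k+g),\dots$. Divide them into $J(H+1)$ folds of the largest possible common size $m$.
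>
> **Step 2.** Put $\pi_0=\pi_{\rm old}$. For $i=0,\dots,J-1$, compute $\widehat\eta(\cdot,\pi_i)$ from $H+1$ unused folds, and let $\pi_{i+1}$ maximize it over $\Pi$ to within $1/n$.
>
> **Step 3.** Output $\pi_{\rm new}=\pi_J$, or $\pi_{\rm old}$ if $m=0$.

Each maximization is a weighted classification problem, and the pilots are the same in every round. No trust region is needed, although one determined by the pilots may be built into $\Pi$.

## 4 Theory

The MDP and the policy class may depend on $N$ and $T$. Positive constants $c$ and $C$ depend only on $k$ and on the constants $\gamma,b_0,B,C_\beta,\rho,q,\bar A,\alpha,\bar c$ in the assumptions.

### 4.1 Properties of the estimated optimal policy

Fix $q\in[2,\infty]$.

**(C1)** $\|\widehat Q-Q^{\pi_{\rm old}}\|_q\le\epsilon_Q$ and $|\widehat Q|\le(1-\gamma)^{-1}$.

**(C2)** $\|\widehat\omega-\omega^{\pi_{\rm old}}\|_q\le\epsilon_\omega$ and $0\le\widehat\omega\le\bar B$.

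**(C3)** $\|b/\widehat b-1\|_\infty\le\epsilon_b$ and $\widehat b\ge b_0$.

**(C4)** $\Pi$ is countable and of VC type with index $v\ge1$. That is, for some $\bar A\ge e$, every finitely supported probability measure $\lambda$ and every $0<u\le1$, it is covered by $(\bar A/u)^v$ balls of radius $u$ in the metric $\|\sum_a|\pi(a|\cdot)-\pi'(a|\cdot)|\|_{L_2(\lambda)}$.

**(C5)** Let ${\rm gap}(s)=V^*(s)-\max_{a\ne\pi^*(s)}Q^*(a,s)$. For some $\alpha,\bar c>0$ and all $u>0$, $\mu({\rm gap}\le u)\le\bar cu^\alpha$.

**(C6)** $\mathcal R(\pi_{\rm old})\le\epsilon_0$.

The choice $q=2$ corresponds to mean squared errors. When $b$ is known, $\epsilon_b=0$. Countability in (C4) only avoids measurability questions, since the bound below is unchanged on passing to an $L_1(\nu)$-dense subclass. Condition (C5) combines uniqueness of the optimal action with the usual margin condition.

Define
$$\theta=\frac{1+\alpha}{2+\alpha},\qquad\theta_q=\frac{q(1+\alpha)}{q+\alpha},\qquad\Lambda(y_1,y_2)=\min\{y_1^{\theta_q},\,y_2^{1+\alpha}\},$$
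with $\theta_\infty=1+\alpha$. The quantity $\Lambda(y_1,y_2)$ is the regret caused by a Q-function error with $L_q$ norm $y_1$ and uniform norm $y_2$. Put
$$\sigma=\epsilon_Q+\min\{\epsilon_0,\ \epsilon_\omega\epsilon_0^{1-1/q}\},$$
$$\mathcal B^b=\Lambda(\epsilon_b\epsilon_Q,\ \epsilon_b)+\Lambda(\epsilon_b\epsilon_\omega\epsilon_0^{1-1/q},\ \epsilon_b\epsilon_0),\qquad\mathcal B^\omega_k=\Lambda(\epsilon_\omega^k\sigma,\ \epsilon_\omega^{k-1}\sigma).$$

**Theorem 1 (Value enhancement of order $k$).** *Suppose (C1)–(C6) hold. With probability at least $1-1/n$,*
$$\mathcal R(\pi_{\rm new})\le(C\epsilon_0)^{(1+\alpha)^J}+C\Big\{\inf_{\pi\in\Pi}\mathcal R(\pi)+\mathcal B^b+\mathcal B_k^\omega+\Big(\frac{Jv\log^3n}{n}\Big)^{\theta}\Big\}.$$

After one round, the first term has exponent $1+\alpha$. This exceeds the exponent $(2\alpha+1)/(\alpha+1)$ in (1) by $\alpha^2/(1+\alpha)$. When $J=H$ and $\epsilon_0\le c_0:=1/(2C)$, the first term is $O(1/n)$. The initial regret then appears only in products with nuisance errors, because
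$$\mathcal B^b+\mathcal B_k^\omega\le C\big\{(\epsilon_b+\epsilon_\omega^k)(\epsilon_Q+\epsilon_\omega\epsilon_0^{1-1/q})\big\}^{\theta_q}.\tag{7}$$
For $q=\infty$ and errors at most one, the two sides of (7) have the same order.

**Corollary 1.** *Let $\pi^*\in\Pi$ and $J=H$. Suppose $\epsilon_0=O_p(n^{-\kappa_0})$, $\epsilon_Q=O_p(n^{-\kappa_1})$, $\epsilon_\omega=O_p(n^{-\kappa_2})$ and $\epsilon_b=O_p(n^{-1/2})$, where $\kappa_0>0$ and $\kappa_1,\kappa_2\ge0$.*

*(a) If $q=\infty$, the regret is bounded by (2).*

*(b) For any $q\ge2$, if $k\kappa_2\ge1/2$, the regret is $O_p\{(v\log^4n/n)^\theta\}$. This holds even for $\widehat Q=0$.*

*(c) Under the hypotheses of Theorem 2 of Shi et al. (2023), their estimators yield pilots for which (2) holds with $v=O(1)$. Their condition on the visitation probability and their three inequalities on $\kappa_i+\kappa_j$ are not needed.*

Part (c) shows that Theorem 1 contains and sharpens the guarantee (1). With boundedly many states, however, (C5) forces a positive minimum gap, and tabular methods then have exponentially small regret (Hu et al., 2021). We do not improve on that special case. The substance of Theorem 1 is that it holds, and is optimal, for arbitrarily many states.

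### 4.2 Optimality of the rate

Fix model constants satisfying $b_0\le1/4$, $B\ge2$, $\bar c\ge2^\alpha$, $C_\beta\ge1$ and $\rho\ge1/2$. Let $\epsilon_0,\epsilon_Q,\epsilon_\omega,\epsilon_b\in[0,1]$. An *instance* consists of an MDP, $b$, $\nu$, a class $\Pi\ni\pi^*$ and pilots, satisfying (A1)–(A3) and (C1)–(C6). A *procedure* maps the data, $\nu$, $\Pi$ and the pilots to a policy, not necessarily in $\Pi$. Define
$$\mathfrak R=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb E\,\mathcal R(\widehat\pi).$$

**Theorem 2.** *For every fixed $k\ge1$ and all $N$ and $T$,*
$$\mathfrak R\ge c\min\Big[\epsilon_0,\ \ \mathcal B^b+\mathcal B_k^\omega\,\mathbb I(T\le k)+\min\{(v/n)^\theta,\epsilon_Q^{\theta_q}\}\Big].$$

The instances in the proof have finite state spaces and $\mu=\nu$. The procedure can therefore compute a conditional visitation probability as accurate as $\widehat\omega$, so it effectively has all three nuisance estimates used in (1).

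**Corollary 2.** *Fix $\kappa>0$ and let constants, including $c_0$, depend on $\kappa$ in place of $k$. Suppose $\epsilon_0\le c_0$, $\epsilon_\omega\le n^{-\kappa}$ and $\epsilon_Q^{\theta_q}\ge(v/n)^\theta$. For all $N$ and $T$,*
$$c\,\mathfrak r\le\mathfrak R\le C\,\mathfrak r\log^4n,\qquad\mathfrak r=\min\{\epsilon_0,\ \mathcal B^b+\mathcal B_T^\omega+(v/n)^\theta\}.$$

The minimum with $\epsilon_0$ reflects the option of keeping $\pi_{\rm old}$. For $q=2$, the condition on $\epsilon_Q$ reads $\epsilon_Q\ge\sqrt{v/n}$.

## 5 A toy example

Take $\alpha=1$, $v=O(1)$, a known behavior policy, and $\kappa_0=\kappa_1=\kappa_2=\kappa_3=0.15$. Formula (1) gives $n^{-0.225}$. On general state spaces, Algorithm 1 attains the following rates, each minimax optimal up to logarithms.

| Nuisance errors | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|
| uniform | $n^{-0.6}$ | $n^{-2/3}$ | $n^{-2/3}$ |
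| root mean squared | $n^{-0.4}$ | $n^{-0.6}$ | $n^{-2/3}$ |

Now raise $\kappa_0$ to $0.4$. Formula (1) becomes $o_p(n^{-1/2})$. For $q=2$ and $T=1$, however, the proof of Theorem 2 forces regret of order $n^{-0.4}$ with probability at least $1/4$. Thus (1), with its mean squared error conditions, cannot carry over unchanged to large state spaces.

## 6 Discussion

We have characterized how far an initial policy can be improved when its nuisance estimates are known only through their error bounds. A method that exploits further structure, such as smoothness, may do better. The exact rate also remains open when $\epsilon_Q^{\theta_q}<(v/n)^\theta$.

The constants in our bound grow at least exponentially with $k$. The sample splitting was chosen to keep the proofs short, and we have not studied numerical performance. Finally, (A3) excludes states that contain exact copies of earlier continuous measurements. Extending the result to that case would be useful in applications.

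## Appendix A: Some technical details

The operators $P$ and $K^\pi$ map $L_1$ to $L_\infty$ with norms at most $B$ and $\bar B$. For any policies $\pi$ and $\pi'$,
$$(I-\gamma P\pi)^{-1}=I+K^\pi\pi,\qquad Q^\pi=Q^{\pi'}+K^{\pi'}(\pi-\pi')Q^\pi,\qquad K^\pi=K^{\pi'}+K^{\pi'}(\pi-\pi')K^\pi.\tag{8}$$
The first identity is the Neumann series. For the second, write the Bellman equation as $(I-\gamma P\pi')Q^\pi=r+\gamma P(\pi-\pi')Q^\pi$ and use $K^{\pi'}=(I-\gamma P\pi')^{-1}\gamma P$. The third follows on replacing $r$ by $\gamma Ph$.

Let $\ell_\pi=V^*-\pi Q^*\ge0$, $\mathcal L(\pi)=\mu(\ell_\pi)$ and $t_\pi(s)=\sum_a|\pi(a|s)-\pi^*(a|s)|$.

**Lemma 1.** *Under (C5), the following hold for every policy $\pi$.*

*(i) $B^{-1}\mathcal L(\pi)\le\nu(\ell_\pi)\le\mathcal R(\pi)\le C\mathcal L(\pi)$ and $\|Q^*-Q^\pi\|_\infty\le\bar B\mathcal L(\pi)$.*

*(ii) $\mu(t_\pi)\le C\mathcal L(\pi)^{\alpha/(1+\alpha)}$.*

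*(iii) For $q'\in\{2,q,\infty\}$, $\delta>0$ and any $f$, we have $|\mu\{(\pi-\pi^*)f\}|\le\delta\mathcal L(\pi)+C_\delta\|f\|_{q'}^{\theta_{q'}}$.*

*Proof.* By (8), $Q^*-Q^\pi=K^\pi\ell_\pi$ and $V^*-V^\pi=\ell_\pi+\pi K^\pi\ell_\pi$. This gives (i).

Since $\ell_\pi\ge{\rm gap}\cdot t_\pi/2$, we have $\mathcal L(\pi)\ge u\{\mu(t_\pi)/2-\bar cu^\alpha\}$ for all $u>0$. Taking $u^\alpha=\mu(t_\pi)/(4\bar c)$ gives (ii).

By Hölder's inequality, the left side of (iii) is at most $2\mu(t_\pi)^{1-1/q'}\|f\|_{q'}$. Apply (ii) and Young's inequality, noting that $1-\frac{\alpha}{1+\alpha}(1-\frac1{q'})=1/\theta_{q'}$. ∎

**Lemma 2.** *Let $\mathcal F$ be a countable class of functions bounded by one, with uniform $L_2$ covering numbers at most $(C/u)^v$. Let $\mathbb P$ be the average over $m\le n$ i.i.d. observations. With probability at least $1-n^{-2}$, for all $f\in\mathcal F$,*
$$|\mathbb Pf-\mathbb Ef|\le C\big\{\sqrt{\mathbb Ef^2\cdot v\log n/m}+v\log n/m\big\}.$$

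*Proof.* Let $Z_u$ be the supremum of the left side over $\{f:\mathbb Ef^2\le u^2\}$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives
$$\mathbb EZ_u\le C\{u\sqrt{v\log(C/u)/m}+v\log(C/u)/m\}.$$
The inequality of Bousquet (2002) gives $Z_u\le2\mathbb EZ_u+C(u\sqrt{x/m}+x/m)$ with probability at least $1-e^{-x}$. Take $x=3\log n$ and a union bound over $u=2^{-j}$, $0\le j\le H$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Write $\xi=Jv\log^3n/n$, and let $\mathcal E$ be the expression in braces in the theorem. Since regret is bounded, we may assume that $\epsilon_0$ and $\mathcal E$ are below any fixed positive constant. In particular, $n$ is large.

Step 1 removes the time dependence. Steps 2 and 3 control the random error and the bias of $\psi$. Step 4 analyzes one round, and Step 5 iterates.

**Step 1.** Each trajectory supplies $\lfloor(T+g)/(k+g)\rfloor\ge T/\{2(k+g)\}$ segments. Hence $m\ge cn/(J\log^2n)$ and $v\log n/m\le C\xi$.

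Consecutive segments are $g$ time units apart. Applying the definition of $\beta(g)$ to one segment at a time, as in Yu (1994), shows that their joint law is within total variation distance $n\beta(g)\le n^{-2}$ of the product of its marginals. We therefore treat the segments as i.i.d.

In Steps 2–4, condition on the earlier rounds and let $\pi$ be the current policy. Put $\Delta=\pi-\pi_{\rm old}$ and $d(s)=\sum_a|\Delta(a|s)|\le2$. Assume for now that
$$\mu(d)\le1/(32\bar B^2).\tag{9}$$

**Step 2.** Let $z_0=b_0/\{8(k+1)\bar B\}$. Give polynomials the norm $|\sum_jz^jy_j|_*=\sum_jz_0^j|y_j|$, so that multiplication by $z$ has norm at most $z_0$. Put $\bar F(s)=\max_a|F(a,s)|_*$. Let $\|F\|_{*,2}$ and $\|F\|_{*,\infty}$ be the $L_2(\mu)$ norm and the supremum of $\bar F$.

By (4), the numbers $D_t=\max_a|\Gamma_t(a)-F(a,S_t)|_*$ satisfy $D_k=0$ and
$$D_t\le(z_0/b_0)\{1+\bar F(S_t)+\bar F(S_{t+1})+D_{t+1}\}.$$
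As $z_0/b_0\le1/2$, it follows that
$$|X(O;F)|_*\le d(S_0)\bar F(S_0)+\frac{2z_0}{b_0}\Big\{1+\sum_{t=0}^k\bar F(S_t)\Big\}.\tag{10}$$
The map $F\mapsto X(O;F)$ is affine, and its linear part obeys (10) without the summand $1$.

Define $\mathcal TF=\widehat Q+\mathbb E\{\widehat\omega(S_0;\cdot,\cdot)X(O;F)\}$. By (9), (10), stationarity and the Cauchy–Schwarz inequality,
$$\|\mathcal TF-\mathcal TF'\|_{*,\infty}\le\bar B\Big\{\sqrt{2\mu(d)}+\frac{2(k+1)z_0}{b_0}\Big\}\|F-F'\|_{*,2}\le\tfrac12\|F-F'\|_{*,2}.\tag{11}$$
Thus $\mathcal T$ has a fixed point $F^\circ$ with $\|F^\circ\|_{*,\infty}\le C$.

By Hoeffding's inequality, each fold satisfies $\mathbb P_l\,d(S_0)\le1/(4\bar B)$ except with probability $e^{-cm}\le n^{-2}$. On these events, (10) gives $\|F^{(l+1)}\|_{*,\infty}\le C+\frac12\|F^{(l)}\|_{*,\infty}$. All the iterates are then bounded by a constant, and so is $\psi$.

Condition on the folds before fold $l$, on the event that $F^{(l)}$ obeys this bound. Then $F^{(l+1)}-\mathcal TF^{(l)}$ is an average of $m$ independent, centered and bounded elements of the Hilbert space $L_2(\mu)^{|\mathcal A|(k+1)}$. The norm of this space is equivalent to $\|\cdot\|_{*,2}$, since $|\mathcal A|\le1/b_0$. The expected norm of the average is at most $C/\sqrt m$. By the bounded differences inequality, the norm is at most $C\sqrt{\log n/m}$ except with probability $n^{-2}$. Together with (11), this yields
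$$\|F^{(H)}-F^\circ\|_{*,2}\le C\sqrt{\log n/m}+C2^{-H}\le C\sqrt\xi.$$

Let $\bar\psi(a,s)=\mathbb E\{\psi(a;O)\mid S_0=s\}$, with $F^{(H)}$ held fixed. Let $\psi^\circ$ be the same function with $F^\circ$ in place of $F^{(H)}$. Since (4) is affine in $F$ with bounded coefficients, with probability at least $1-2Hn^{-2}$,
$$|\psi|\le C,\qquad\|\bar\psi-\psi^\circ\|_2\le C\sqrt\xi.\tag{12}$$

**Step 3.** We derive an exact formula for $Q^\pi-\psi^\circ$. Take $F=F^\circ$. Let $W$ be multiplication by $b/\widehat b$, and let $\widehat K$ be the operator with kernel $\widehat\omega$.

By (A1) and (A2), the conditional mean of $\Gamma_t(a)$ given the past and $S_t=s$ is a function $\bar\Gamma_t(a,s)$, with
$$\bar\Gamma_k=F,\qquad\bar\Gamma_t=F+zW(r+\gamma P\pi\bar\Gamma_{t+1}-F).$$
By backward induction, $\bar\Gamma_t-\bar\Gamma_{t+1}$ is divisible by $z^{k-t}$. Hence $z\bar\Gamma_1=z\bar\Gamma_0$ once powers above $z^k$ are discarded. Writing $\Gamma=\bar\Gamma_0$ and $G=\Gamma-F$, and using $F=\mathcal TF$, we obtain
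$$G=zW(r+\gamma P\pi\Gamma-F),\qquad F=\widehat Q+\widehat K(\Delta F+\pi G).\tag{13}$$

The operator $\widehat K\Delta$ maps $L_1$ boundedly into $L_\infty$, and by (9) it has norm at most $1/2$ on $L_\infty$. Thus $\mathsf M=(I-\widehat K\Delta)^{-1}$ is bounded on $L_q$ and on $L_\infty$. The same holds for $\mathsf A=I-\gamma P\pi$ and $\mathsf A^{-1}=I+K^\pi\pi$.

The second equation in (13) says $F=\mathsf M\widehat Q+\mathsf M\widehat K\pi G$. Using $r=\mathsf AQ^\pi$ and $G=\mathsf A(G+K^\pi\pi G)$, we get
$$r+\gamma P\pi\Gamma-F=\mathsf A(Q^\pi-\Gamma)+G=\zeta+\mathsf EG,\tag{14}$$
where
$$\zeta=\mathsf A(Q^\pi-\mathsf M\widehat Q),\qquad\mathsf E=\mathsf A(K^\pi-\mathsf M\widehat K)\pi.$$
Therefore $G=zW(\zeta+\mathsf EG)$, that is, $G=\sum_{j=1}^kz^jW(\mathsf EW)^{j-1}\zeta$. Summing coefficients in the last equality of (14) gives
$$Q^\pi-\psi^\circ=\mathsf A^{-1}\Big\{(I-W)\sum_{j=0}^{k-1}(\mathsf EW)^j+(\mathsf EW)^k\Big\}\zeta.\tag{15}$$

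We next bound $\mathsf E$ and $\zeta$. Let $\mathsf D=\widehat K-K^{\pi_{\rm old}}$. By (C2) and Hölder's inequality,
$$\|\mathsf Dh\|_q\le\epsilon_\omega\|h\|_{q/(q-1)}\le\epsilon_\omega\|h\|_q,\qquad\|\mathsf Dh\|_\infty\le\bar B\|h\|_1.$$
Applying (8) with $\pi'=\pi_{\rm old}$ shows that
$$\mathsf E=-\mathsf A\mathsf M\mathsf D(I+\Delta K^\pi)\pi,\qquad\zeta=-\mathsf A\mathsf M(\widehat Q-Q^{\pi_{\rm old}}+\mathsf D\Delta Q^\pi).$$
In particular,
$$\|\mathsf Ef\|_q\le C\epsilon_\omega\|f\|_q,\qquad\|\mathsf Ef\|_\infty\le C\|f\|_q.\tag{16}$$

Say that $f$ has *size* $(y_1,y_2)$ if $\|f\|_q\le Cy_1$ and $\|f\|_\infty\le Cy_2$. We have
$$\Delta Q^\pi=\ell_{\pi_{\rm old}}+\{\Delta(Q^\pi-Q^*)-\ell_\pi\}.$$
By Lemma 1(i), the term in braces has $L_1$ norm at most $C\mathcal L(\pi)$. Also, $\ell_{\pi_{\rm old}}$ is bounded and has $L_1$ norm at most $B\epsilon_0$, so its $L_{q/(q-1)}$ norm is at most $C\epsilon_0^{1-1/q}$. Hence $\zeta=\zeta_1+\zeta_2+\zeta_3$, where

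- $\zeta_1$ has size $(\epsilon_Q,1)$;
- $\zeta_2$ has size $(\epsilon_\omega\epsilon_0^{1-1/q},\epsilon_0)$;
- $\|\zeta_3\|_\infty\le C\mathcal L(\pi)$.

In particular, $\|\zeta_1+\zeta_2\|_q\le C\sigma$. Insert this decomposition in (15), and use (16), (C3) and Lemma 1(i). We obtain
$$\psi^\circ-Q^*=e_1+e_2+e_3+e_4,\tag{17}$$
where $\|e_4\|_\infty\le C\mathcal L(\pi)$ and $e_1,e_2,e_3$ have the respective sizes
$$(\epsilon_b\epsilon_Q,\ \epsilon_b),\qquad(\epsilon_b\epsilon_\omega\epsilon_0^{1-1/q},\ \epsilon_b\epsilon_0),\qquad(\epsilon_\omega^k\sigma,\ \epsilon_\omega^{k-1}\sigma).\tag{18}$$

**Step 4.** Condition on folds $0,\dots,H-1$, on the event (12). For $\pi'\in\Pi$, put
$$f_{\pi'}(O)=\sum_a\{\pi'(a|S_0)-\pi^*(a|S_0)\}\psi(a;O).$$
Its mean is $-\mathcal L(\pi')+\mu\{(\pi'-\pi^*)(\bar\psi-Q^*)\}$. Apply Lemma 1(iii) with $\delta=1/20$ to $\bar\psi-\psi^\circ$ and to each term in (17), choosing the better of the available norms each time. Since $\theta_2=2\theta$,
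$$|\mathbb Ef_{\pi'}+\mathcal L(\pi')|\le\tfrac14\mathcal L(\pi')+C\{\mathcal L(\pi)^{1+\alpha}+\mathcal B^b+\mathcal B^\omega_k+\xi^\theta\}.$$

Because $\psi$ is bounded, $\mathbb Ef_{\pi'}^2\le C\mu(t_{\pi'})$, and by (C4) a constant multiple of $\{f_{\pi'}\}$ satisfies the hypothesis of Lemma 2. That lemma, Lemma 1(ii) and Young's inequality give, except with probability $n^{-2}$,
$$|\mathbb P_Hf_{\pi'}-\mathbb Ef_{\pi'}|\le\tfrac14\mathcal L(\pi')+C\xi^\theta\qquad\text{for all }\pi'\in\Pi.$$

The next policy $\pi^+$ maximizes $\mathbb P_Hf_{\pi'}$ to within $1/n$. The last two displays imply
$$\tfrac12\mathcal L(\pi^+)\le\tfrac32\inf_{\pi'\in\Pi}\mathcal L(\pi')+C\{\mathcal L(\pi)^{1+\alpha}+\mathcal B^b+\mathcal B_k^\omega+\xi^\theta\}.$$
By Lemma 1(i), for some constant $C_1\ge1$,
$$\mathcal R(\pi^+)\le C_1\max\{\mathcal R(\pi)^{1+\alpha},\mathcal E\}.\tag{19}$$

**Step 5.** Since $d\le t_\pi+t_{\pi_{\rm old}}$, Lemma 1 provides $c_1>0$ such that (9) holds whenever $\mathcal R(\pi)\le c_1$ and $\epsilon_0\le c_1$. Decrease $c_1$ so that $C_1c_1^\alpha\le1$. As noted at the outset, we may assume $\epsilon_0\le c_1$ and $C_1\mathcal E\le c_1$.

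By induction, every iterate has regret at most $c_1$, so (19) applies in every round. The numbers $y_i=C_1^{1/\alpha}\mathcal R(\pi_i)$ satisfy
$$y_{i+1}\le\max\{y_i^{1+\alpha},\,C_1^{1+1/\alpha}\mathcal E\},$$
and the second entry is at most one. Thus $y_J\le\max\{y_0^{(1+\alpha)^J},C_1^{1+1/\alpha}\mathcal E\}$, which is the claimed bound. The total failure probability is at most $\{J(2H+1)+1\}n^{-2}\le1/n$. ∎

### B.2 Proof of Theorem 2

It suffices to prove the bound for each summand separately, and we may assume that the bound in question is positive. Steps 1–4 treat the three pairs in (18). Step 5 treats the sampling term.

**Step 1: a pair of MDPs.** Let $\mathcal A=\{0,1\}$ and $\tau\in\{\pm1\}$. For an integer $L\ge0$, a state is $s=(x,u)$ with
$$x\in\{0,1,\dots,L,\mathsf c,\mathsf c',\mathsf o\},\qquad u\in\{\pm1\}.$$
Under $\nu$, the sign $u$ is fair and independent of $x$. Cell $0$ has mass $w\le1/4$. When $L\ge1$, each of the cells $1,\dots,L$ has mass $1/(4L)$. Cells $\mathsf c$ and $\mathsf c'$ each have mass $\varrho\le1/8$, and $\mathsf o$ has the rest.

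Put $\chi=\mathbb I(x=\mathsf c)-\mathbb I(x=\mathsf c')$ and $\phi_j=u\,\mathbb I(x=j)$ for $1\le j\le L$. There are two designs.

- *Confounded design.* Here $L=0$, $\varepsilon=\epsilon_b/2$ and $\phi_0(a,s)=\frac12\mathbb I(x=0)\{\tau\varepsilon(2a-1)-u\}$. The behavior policy is $b(a|s)=\frac12\{1+\mathbb I(x=0)\tau\varepsilon(2a-1)u\}$.
- *Delayed design.* Here $L=k\ge T$, $\varepsilon=1$, $\phi_0(a,s)=\frac12\mathbb I(x=0)\tau(2a-1)$ and $b\equiv1/2$.

Take amplitudes $\lambda_0,\dots,\lambda_{L-1},\lambda_{\mathsf c},\lambda_R\in[0,1/2]$. In the confounded design, only one of $\lambda_{\mathsf c}$ and $\lambda_R$ is nonzero. The transition density with respect to $\nu$ is
$$p(s'|a,s)=1+\sum_{j<L}\lambda_j\phi_j(a,s)\phi_{j+1}(s')+\lambda_{\mathsf c}\phi_L(a,s)\chi(s').$$
Given $(a,s)$, the reward is an independent sign with mean $r=r^0+\lambda_R\phi_L$. Here $r^0$ equals $0$ on cell $0$, $(1-a)/2$ on $\mathsf c$, and $(a-1)/2$ elsewhere.

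The $\phi_j$ have disjoint supports, so $1/2\le p\le3/2$. Each has mean zero under $\nu$ and $b$, so $\mu=\nu$. The bound $p\ge1/2$ gives $\beta(j)\le2^{-j}$. Thus (A1)–(A3) hold.

Outside cell $0$ the action affects only $r^0$. The gap there is $1/2$, and $\nu(\chi V^*)=\varrho/2$. The Bellman equation gives $Q^*=r^0+\gamma\nu(V^*)+\sum_{j=0}^La_j\phi_j$, where
$$a_L=\lambda_R+\gamma\varrho\lambda_{\mathsf c}/2,\qquad a_j=\gamma\lambda_j\nu(\phi_{j+1}V^*)=\gamma\lambda_ja_{j+1}/(4L)\quad(j<L).$$
On cell $0$ we therefore have $Q^*(1,s)-Q^*(0,s)=\tau h$, with
$$h=\varepsilon\,(\lambda_R+\gamma\varrho\lambda_{\mathsf c}/2)\prod_{j<L}\frac{\gamma\lambda_j}{4L}.\tag{20}$$

We will take $h\le1/2$ and $w=h^\alpha/4$, so that (C5) holds. Let $\Pi$ consist of the two optimal policies, one for each $\tau$. Both depend on $x$ only.

**Step 2: the pilots.** Let $\pi_{\rm old}$ toss a fair coin on cell $0$ and choose action $1$ elsewhere. Put $\widehat Q=r^0$, $\widehat\omega\equiv\gamma/(1-\gamma)$ and $\widehat b\equiv1/2$. None of these depends on $\tau$ or $u$, and (C3) holds.

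Since $\pi_{\rm old}r^0=0$, we have $Q^{\pi_{\rm old}}-\widehat Q=\lambda_R(I+K^{\pi_{\rm old}}\pi_{\rm old})\phi_L$. The distribution $\nu$ is also invariant under $\pi_{\rm old}$, so Jensen's inequality gives $\|p_t^{\pi_{\rm old}}-1\|_q\le\|p-1\|_q$. Together with Lemma 1(i), these facts yield
$$\begin{gathered}\mathcal R(\pi_{\rm old})\le C(\varrho+wh),\qquad\|\widehat Q-Q^{\pi_{\rm old}}\|_q\le C\lambda_R\|\phi_L\|_q,\\ \|\widehat\omega-\omega^{\pi_{\rm old}}\|_q\le C\Big\{\sum_{j<L}\lambda_j\|\phi_j\|_q+\lambda_{\mathsf c}\varrho^{1/q}\|\phi_L\|_q\Big\},\end{gathered}\tag{21}$$
where $\|\phi_0\|_q\le w^{1/q}$ and $\|\phi_j\|_q\le1$.

Fix a small constant $c_2$ and put $\varrho=c_2\epsilon_0$. For the three pairs $(y_1,y_2)$ in (18), choose respectively the following, with $\lambda$ still free.

1. The confounded design, with $\lambda_R=\lambda$ and $\lambda_{\mathsf c}=0$.
2. The confounded design, with $\lambda_R=0$ and $\lambda_{\mathsf c}=\lambda$.
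3. The delayed design, with $\lambda_0=\lambda$, $\lambda_j=c_2\epsilon_\omega$ for $1\le j<k$, $\lambda_R=c_2\epsilon_Q$ and $\lambda_{\mathsf c}=c_2\min\{1,\epsilon_\omega\epsilon_0^{-1/q}\}$.

In each case, (20) shows that $h$ is linear in $\lambda$, with slope between two constant multiples of $y_2$. By (21), the conditions (C1), (C2) and (C6) hold provided
$$\lambda\le1/2,\qquad\lambda w^{1/q}\le c_2y_1/y_2,\qquad wh\le c_2\epsilon_0.$$
As $w=h^\alpha/4$, all three requirements are met by choosing $\lambda$ so that
$$h=c_3\min\{y_1^{q/(q+\alpha)},\ y_2,\ \epsilon_0^{1/(1+\alpha)}\}$$
for a small enough constant $c_3$. Then $wh\ge c\min\{\epsilon_0,\Lambda(y_1,y_2)\}$.

**Step 3: without the signs $u_t$, the law of the data is free of $\tau$.** Up to a factor not involving $\tau$, the probability of a trajectory with its signs deleted is the average over $u_0,\dots,u_T\in\{\pm1\}$ of
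$$\prod_{t<T}b(A_t|S_t)\,p(S_{t+1}|A_t,S_t)\,\{1+R_t\,r(A_t,S_t)\}.\tag{22}$$

In the confounded design, $u_t$ appears only in the $t$-th factor. That factor is $b(A_t|S_t)$ times an affine function of $\phi_0(A_t,S_t)$ whose coefficients involve neither $\tau$ nor the signs. Averaging over $u_t$ sends $b$ to $1/2$ and $b\phi_0$ to $0$, which proves the claim.

In the delayed design, call time $t$ *marked* if $(x_{t-j},\dots,x_t)=(0,1,\dots,j)$ for some $1\le j\le t$. Replace $\tau$ by $-\tau$ and flip $u_t$ at every marked time. The factors of (22) that involve $\tau$ or a sign are of three kinds.

- A transition from cell $0$ to cell $1$ depends on $\tau u_{t+1}$, and $t+1$ is marked.
- A transition from cell $j\ge1$ to cell $j+1$ depends on $u_tu_{t+1}$, and either both times are marked or neither is.
- A factor with $x_t=L$ depends on $u_t$. Since $t<T\le L$, this time is not marked.

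Thus (22) is unchanged. The flip is a bijection of sign sequences, which proves the claim.

**Step 4: hiding the signs.** Let $M=4n^2$, and let $\varsigma$ be a bijection from $\{\pm1\}\times\{1,\dots,M\}$ to $\{1,\dots,2M\}$. Replace each state $(x_t,u_t)$ by $(x_t,\varsigma(u_t,i_t))$, where the $i_t$ are independent and uniform on $\{1,\dots,M\}$. For each $\varsigma$, this is a fully observed MDP with all the properties verified above. Its reference distribution, policy class and pilots do not depend on $\varsigma$.

Draw $\tau$ and $\varsigma$ uniformly at random. At most $2n$ states are observed, so with probability at least $1/2$ all their indices $i_t$ are distinct. This event is independent of $\tau$ and of the original data. On it, the observed labels form a uniformly random tuple of distinct elements, independent of $\tau$ and of the original data. By Step 3, the observed data are then independent of $\tau$.

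For any policy, $\nu(\ell_\pi)$ is at least $wh$ times its probability of choosing the wrong action on cell $0$, averaged uniformly over labels. These probabilities do not involve $\varsigma$, and they sum to one over the two values of $\tau$. Hence every procedure has $\mathcal R(\widehat\pi)\ge wh/2$ with probability at least $1/4$. This gives $\mathfrak R\ge wh/8$, as required.

**Step 5: the sampling term.** We use the standard hypercube construction. Assume $v$ is an integer, rounding down otherwise. Let the states be i.i.d. from $\nu$, which gives mass $w/v$ to each of $1,\dots,v$ and the rest to $\mathsf o$. Here $w=h^\alpha/4$ and
$$h=c_4\min\{(v/n)^{1/(2+\alpha)},\ \epsilon_Q^{q/(q+\alpha)},\ \epsilon_0^{1/(1+\alpha)}\}.$$

For $\tau\in\{\pm1\}^v$, rewards are signs with mean $\tau_ih(a-1/2)$ at state $i$ and mean $(a-1)/2$ at $\mathsf o$. Let $\Pi$ consist of the $2^v$ optimal policies. Let $\pi_{\rm old}$ toss a fair coin on $1,\dots,v$ and choose action $1$ at $\mathsf o$. Take $b=\widehat b\equiv1/2$, the exact ratio $\widehat\omega\equiv\gamma/(1-\gamma)$, and $\widehat Q=\mathbb I(s=\mathsf o)(a-1)/2$.

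Then $Q^{\pi_{\rm old}}=r$, so $\|\widehat Q-Q^{\pi_{\rm old}}\|_q\le hw^{1/q}$. Also $\mathcal R(\pi_{\rm old})\le Cwh$. All the conditions hold when $c_4$ is small.

If two vectors $\tau$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $nwh^2/v\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\tau$, every procedure therefore chooses the wrong action at each state $i$ with probability at least $1/4$. Hence
$$\mathfrak R\ge wh/4\ge c\min\{\epsilon_0,(v/n)^\theta,\epsilon_Q^{\theta_q}\}.\qquad∎$$

### B.3 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 conditionally on the pilots. Since $\kappa_0>0$, we have $\epsilon_0\le c_0$ with probability tending to one. Parts (a) and (b) follow from (7) and $n^{-\theta_q/2}\le n^{-\theta}$.

In part (c), the numbers of states and actions are bounded and every state has mass bounded away from zero. All $L_q$ norms are therefore equivalent, and every policy class has $v=O(1)$. The uniqueness and margin conditions of Shi et al. (2023) imply (C5). Estimate $b$ and $\mu$ by empirical frequencies in the pilot sample, with errors $O_p(n^{-1/2})$. Insert these and their ratio estimator in (3), and truncate the pilots to the ranges in (C1)–(C3). Then $\epsilon_b=O_p(n^{-1/2})$ and $\epsilon_\omega=O_p(n^{-\kappa_2}+n^{-1/2})$ with $q=\infty$, and (7) gives (2).

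For Corollary 2, put $k_0=\lceil1/\kappa\rceil$ and $k=\min(T,k_0)$. If $T>k_0$, both $\mathcal B_k^\omega$ and $\mathcal B_T^\omega$ are $O(1/n)$, and are absorbed by $(v/n)^\theta$. The lower bound now follows from Theorem 2. For the upper bound, return either $\pi_{\rm old}$ or the output of Algorithm 1 with $J=H$, whichever has the smaller guarantee. The exceptional event in Theorem 1 contributes $O(1/n)$ to the expected regret. ∎
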